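# Re-Solving Policy for Risk-Averse Multi-Armed Bandit: Optimal Rates Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

In the risk-averse multi-armed bandit (MAB), a policy is judged by the risk of the empirical distribution of its $n$ costs. Xu, Haskell and Ye bounded the resulting pseudo regret by $O(\sqrt{\log n/n})$ for three risk measures. Later general results beat the square-root rate only under smoothness. We give one policy for all Lipschitz risk measures, with no smoothness or convexity assumption. If the risk grows linearly away from the best arm, or the best mixture of arms, the policy comes within $O(n^{-2/3})$ of a player who sees every cost in advance. A coherent risk measure shows that this rate is optimal. For growth of any order $\kappa\ge1$ we determine the optimal exponent, which the policy attains without knowing $\kappa$. For mean-deviation risk we find the exact leading constant of the best possible pseudo regret. On some instances no policy that ignores the horizon attains it.

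## 1 Introduction

In the MAB, a player repeatedly pulls one of $K$ arms and pays a random cost. The classical goal is a small average cost. Index policies reach it with regret $O(\log n/n)$ per round (Lai and Robbins, 1985; Auer et al., 2002).

A risk-averse player applies a risk measure to the whole collection of costs. The value of a pull then depends on the costs already paid. If the risk measure has a kink, an inferior arm may correct a random imbalance left by the best arm. The gain can be of order $n^{-1/2}$, so counting pulls of inferior arms cannot describe optimal play beyond that order.

Sani et al. (2012) and Vakili and Zhao (2016) studied this objective for mean-variance. Xu et al. (2018) obtained pseudo regret $O(\sqrt{\log n/n})$ for conditional value-at-risk (CVaR), mean-deviation (MD) and shortfall risk. The closest later work is Cassel et al. (2023), who compete with the best policy that knows the distributions. Assuming that a single arm is optimal among mixtures, they obtain the rate $n^{-1/2}$ up to a logarithm. With additional smoothness and gap conditions they obtain $O(\log n/n)$. Agrawal and Devanur (2014) give square-root rates for convex Lipschitz costs of an average vector. Berthet and Perchet (2017) and Tatlı et al. (2025) optimize functions of the pull proportions. Baudry et al. (2021) and Chang (2026) give asymptotically optimal policies for the sum of the risk gaps of the pulled arms. The last two objectives ignore fluctuations of the realized costs.

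In this work, we determine the optimal rate for Lipschitz risk measures under a growth condition of order $\kappa$. The optimal exponent is

$$\beta(\kappa)=\min\left\{\frac{\kappa+1}{3\kappa},\ \frac{\kappa}{3\kappa-2}\right\}.$$

The upper and lower bounds agree up to a constant for $\kappa<2$, and up to $(\log n)^{1/(3\kappa-2)}$ otherwise. In particular, linear growth gives $n^{-2/3}$, or $n^{1/3}$ on the cumulative scale. The optimum need not be a single arm.

Several ideas come from earlier work. Re-solving against a hindsight benchmark is familiar in revenue management (Reiman and Wang, 2008). Our pathwise accounting is a form of the compensated coupling of Vera and Banerjee (2019). Flajolet and Jaillet (2015) correct random fluctuations in bandits with knapsacks. The final phase of our policy is explore-then-commit, as in Sani et al. (2012). The risk measure in our lower bound adapts the extension formula of McShane (1934).

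Section 2 sets up the model and the policy. Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2 Risk-Averse MAB

There are $K\ge2$ arms and $n\ge K$ rounds. The $s$-th pull of arm $k$ costs $X_{k,s}$. These variables are independent, and $X_{k,s}$ is distributed as $X_k$, with mean $\mu_k$ and cumulative distribution function (CDF) $F_k$ on $[0,M]$. A policy uses past observations and an independent random seed. It is *horizon-free* if it does not use $n$. The vector $T(n)$ counts the pulls of each arm.

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the $\ell_1$ norm, and $d(w,w')=|w-w'|/2$.

### 2.1 Risk-averse MAB formulation

A risk measure is *coherent* if it is convex, monotone, translation equivariant and positively homogeneous as a function of the random cost. Our risk measures depend only on the distribution, so we treat them as functions of a CDF on $[0,M]$. We call $\rho$ *$L$-Lipschitz* if $|\rho(G)-\rho(G')|\le L\|G-G'\|$ for all $G,G'$. Put $\rho_k=\rho(F_k)$. For the analysis, label the arms so that $\rho_1=\min_k\rho_k$.

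Let $\mathcal A_N$ be the set of nonnegative integer $K$-vectors with sum $N$. Define

$$D(m)=\sum_k\sum_{s\le m_k}I\{X_{k,s}\le\cdot\},\qquad J(m)=n\rho(D(m)/n)\quad(m\in\mathcal A_n).$$

Let $J^\circ=J(m^\circ)$ be the minimum of $J$ over $\mathcal A_n$.

**Definition.** The *pseudo regret* (Xu et al., 2018) and the *hindsight regret* of a policy $\varphi$ are

$$R_n(\varphi)=\frac1n\mathbf EJ(T(n))-\rho_1,\qquad H_n(\varphi)=\frac1n\mathbf E[J(T(n))-J^\circ].$$

Let $R_n^*$ be the infimum of $R_n$ over all policies, including those that know $F_1,\dots,F_K$. Let $R_n^\circ=\mathbf EJ^\circ/n-\rho_1$. Then

$$R_n^\circ\le R_n^*\le R_n(\varphi)=R_n^\circ+H_n(\varphi).$$

Thus $H_n(\varphi)$ bounds $R_n(\varphi)-R_n^*$, which is the regret of Cassel et al. (2023). Always pulling arm 1 shows that $R_n^*\le L/\sqrt n$, by Lemma 1 below.

For a probability vector $w$, put $\Phi(w)=\rho(\sum_kw_kF_k)$.

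**Assumption 1.** There are $\eta>0$, $\kappa\ge1$ and a probability vector $w^*$ such that $\Phi(w)\ge\Phi(w^*)+\eta\,d(w,w^*)^\kappa$ for all $w$.

When $\kappa=1$ and $w^*$ is the first unit vector $e_1$, this is a linear gap condition of the kind used by Cassel et al.

### 2.2 Algorithm for the risk-averse MAB

The policy estimates the final risk of every way to spend the remaining pulls. It pulls an arm if every plausible plan uses that arm. Otherwise it improves its estimates, unless the remaining budget is too small to justify this.

**Algorithm 1: Risk-Averse Re-Solving**

**Input:** $n$, $K$, $\rho$, $L$.

**Initialization:** Pull each arm once and set $h=1$.

**While** pulls remain, perform the following *stage*. Let $T$ be the current vector of counts and $N=n-|T|$. Let $\widehat F_{k,h}$ be the empirical CDF of the first $h$ costs of arm $k$. Compute

$$\widetilde J(u)=n\rho\Big(\frac{D(T)+\sum_ku_k\widehat F_{k,h}}n\Big)\quad(u\in\mathcal A_N),$$

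$$\omega=L\sqrt{2\log n}\Big(\frac N{\sqrt h}+\sqrt{KN}\Big),\qquad\mathcal C=\{u\in\mathcal A_N:\widetilde J(u)\le\min\widetilde J+2\omega\}.$$

1. *Safe pull.* If some arm $k$ has $u_k\ge1$ for every $u\in\mathcal C$, pull it once.
2. *Explore.* Otherwise, if $h<\max\{N^{2/3},\log^2n\}$, increase $h$ by one and pull each arm once, stopping at the horizon.
3. *Commit.* Otherwise, take a minimizer $u$ of $\widetilde J$ and pull each arm $k$ exactly $u_k$ more times.

Ties are broken by a fixed rule. Stages of types 2 and 3 are called *unsafe*. We denote this policy by $\varphi^{\mathrm{RS}}$.

## 3 Main results

### 3.1 Lipschitz risk measures

**Theorem 1.** *Let $\rho$ be $L$-Lipschitz and let Assumption 1 hold. There is a constant $C$, depending only on $K,L,\eta,\kappa$, such that for all $n\ge K$,*

$$H_n(\varphi^{\mathrm{RS}})\le C\left[n^{-\frac{\kappa+1}{3\kappa}}+\Big(\frac{\log n}{n^\kappa}\Big)^{\frac1{3\kappa-2}}\right].$$

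*In particular, for $\kappa=1$,*

$$R_n(\varphi^{\mathrm{RS}})\le R_n^*+O(n^{-2/3})\le L/\sqrt n+O(n^{-2/3}).$$

The exponent cannot be improved, even for coherent risk measures and against the weaker benchmark $R_n^*$.

**Theorem 2.** *For each $\kappa\ge1$ there are a coherent risk measure, $6$-Lipschitz on the CDFs on $[0,2]$, and constants $\eta,c>0$ with the following property. For every large $n$ there are two instances with two arms, both satisfying Assumption 1 with $(\eta,\kappa)$, such that every policy $\varphi$ has*

$$R_n(\varphi)-R_n^*\ge c\,n^{-\beta(\kappa)}$$

*on at least one of them. If $\kappa\le2$, then $w^*=e_1$ in both instances.*

### 3.2 Conditional value-at-risk and shortfall risk

**Definition.** For $\alpha\in[0,1)$, the CVaR of $G$ is (Rockafellar and Uryasev, 2000)

$$\min_{y\in[0,M]}\Big\{y+(1-\alpha)^{-1}\int(x-y)_+\,dG(x)\Big\}.$$

Let $l(0)=0$, and suppose the difference quotients of $l$ on $[-M,M]$ lie in $[m_l,C_l]$, with $m_l>0$. The shortfall risk of $G$ is the root $y\in[0,M]$ of $\int l(x-y)\,dG(x)=0$.

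Both measures are Lipschitz. For both, a unique optimal arm implies Assumption 1 with $\kappa=1$ (Section 4.3). As a by-product of our analysis, the unchanged policy adapts to these easier cases.

**Theorem 3.** *For CVaR or shortfall risk with a unique optimal arm, $H_n(\varphi^{\mathrm{RS}})=O(\log n/n)$. For CVaR, also $R_n(\varphi^{\mathrm{RS}})\le O(\log n/n)$.*

### 3.3 Mean-deviation risk

**Definition.** Let $\mu_G$ be the mean of $G$, and let $\Sigma(G)=\int|x-\mu_G|^p\,dG(x)$ with $p\ge1$. For $\gamma\ge0$, the MD risk is $\mu_G+\gamma\Sigma(G)^{1/p}$.

For $p=1$ this is Lipschitz, by Lemma 9. For $p>1$ we assume a known $\sigma_0>0$ with $\Sigma(F_k)^{1/p}\ge\sigma_0$ for all $k$. We then run the policy on the Lipschitz function

$$\mu_G+\gamma\max\{\Sigma(G)^{1/p},\sigma_0/4\}.$$

Regret is still measured by MD.

Suppose $\sigma_1^2=\operatorname{Var}X_1>0$. With $\operatorname{sgn}0=0$, put $b=p\,\mathbf E[|X_1-\mu_1|^{p-1}\operatorname{sgn}(\mu_1-X_1)]$ and

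$$\phi(x)=x-\mu_1+\frac\gamma p\Sigma(F_1)^{1/p-1}\big(|x-\mu_1|^p-\Sigma(F_1)+b(x-\mu_1)\big).$$

Let $\chi=\gamma\mathbf P\{X_1=\mu_1\}$ if $p=1$, and $\chi=0$ otherwise. Put $c_k=\mathbf E\phi(X_k)$ and $\delta_k=\mu_k-\mu_1$. For $z\in\mathbb R$ and $v=(v_2,\dots,v_K)\ge0$, define

$$\Gamma(z,v)=\sum_{k\ge2}c_kv_k+\chi\Big|z+\sum_{k\ge2}\delta_kv_k\Big|,\qquad\Gamma^*(z)=\inf_{v\ge0}\Gamma(z,v).$$

Here $z$ represents the random imbalance in the total cost, and $v$ represents the pulls used to correct it.

**Theorem 4.** *In this setting, let Assumption 1 hold with $\kappa=1$ and $w^*=e_1$.*

*(a) The policy has the optimal leading constant:*

$$\lim_n\sqrt n\,R_n(\varphi^{\mathrm{RS}})=\lim_n\sqrt n\,R_n^*=\frac{\sigma_1}{\sqrt{2\pi}}\big(\Gamma^*(1)+\Gamma^*(-1)\big).$$

*Any policy with $\mathbf E[n-T_1(n)]=o(\sqrt n)$ has $\sqrt n\,R_n\to2\chi\sigma_1/\sqrt{2\pi}$.*

*(b) If $\Gamma(1,\cdot)$ and $\Gamma(-1,\cdot)$ have unique minimizers, then $H_n(\varphi^{\mathrm{RS}})=O(\log n/n)$. This holds whenever $\chi=0$.*

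*(c) If $c_k<\chi|\delta_k|$ for some $k\ge2$, then every horizon-free policy $\psi$, even one that knows the distributions, has $\limsup_n\sqrt n\,(R_n(\psi)-R_n^*)>0$.*

### 3.4 Discussion

Theorems 1 and 2 show that the square-root rate can be beaten, uniformly over the class in Assumption 1, exactly when $\kappa<2$. For $\kappa=1$, all but about $\sqrt n$ pulls are safe. Spending $h$ rounds to learn how to allocate the rest costs about $h+\sqrt{n/h}$. This is smallest at $h\approx n^{1/3}$.

The gain over index policies already appears for a standard coherent risk measure. Take MD with $p=1$ and $\gamma=1/2$. On the costs $(0,1,2)$, give arm 1 the probabilities $(1/10,4/5,1/10)$ and arm 2 the probabilities $(2/3,0,1/3)$. Weight $w$ on arm 2 gives the risk

$$(1-w/3)(11/10+17w/30)\ge11/10+w/90.$$

So arm 1 is strictly better than every other mixture. Here $\sigma_1^2=1/5$ and $\Gamma(z,v)=v/15+\frac25|z-v/3|$, and all parts of Theorem 4 apply.

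A policy that pulls arm 2 only $O(\log n)$ times in expectation has pseudo regret asymptotic to $4/(5\sqrt{10\pi n})$. Algorithm 1 achieves $3/(5\sqrt{10\pi n})$ and is within $O(\log n/n)$ of optimal. Every horizon-free policy is suboptimal by order $n^{-1/2}$ for infinitely many $n$.

For $p=2$, MD is concave in the CDF, so a unique optimal arm implies the growth hypothesis of Theorem 4. For other $p$ it is an additional hypothesis, which Xu et al. do not make.

## 4 Proofs of the main results

Proofs of starred lemmas are in the appendix. The positive constants $c,C$ may change from line to line and never depend on $n$. Define

$$\xi_k(s)=\Big\|\sum_{i\le s}(I\{X_{k,i}\le\cdot\}-F_k)\Big\|,\quad W=\sum_k\max_{s\le n}\xi_k(s),\quad U_k(t)=\sup_{s\ge0}(\xi_k(s)-ts).$$

Let $\Omega_n$ be the event that, for all $k$ and $0\le i<j\le n$,

$$\Big\|\sum_{i<s\le j}(I\{X_{k,s}\le\cdot\}-F_k)\Big\|\le\sqrt{2(j-i)\log n}.$$

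**\*Lemma 1.** *We have $\mathbf P(\Omega_n^c)\le2K/n^2$, $\mathbf E\xi_k(s)^2\le s$, $\mathbf EW^2\le4K^2n$, and $\mathbf EU_k(t)^2\le5/t^2$ for $t>0$.*

The Lipschitz property gives, for $m,m'\in\mathcal A_n$,

$$|J(m)-J(m')|\le L\,d(m,m'),\qquad|J(m)-n\Phi(m/n)|\le LW.\tag{1}$$

In particular, $\Omega_n^c$ contributes at most $2KL/n^2$ to $H_n$. On $\Omega_n$ we have $W\le K\sqrt{2n\log n}$. Also on $\Omega_n$, Cauchy–Schwarz gives, for all $m,m'\in\{0,\dots,n\}^K$,

$$\Big\|D(m)-D(m')-\sum_k(m_k-m'_k)F_k\Big\|\le\sqrt{2K|m-m'|\log n}.\tag{2}$$

Rounding $nw^*$ to a point of $\mathcal A_n$ shows that $J^\circ\le n\Phi(w^*)+LK+LW$. Hence Assumption 1 implies

$$\eta n\,d(m/n,w^*)^\kappa\le J(m)-J^\circ+2LW+LK\qquad(m\in\mathcal A_n).\tag{3}$$

### 4.1 Lipschitz risk measures: the upper bound

In this subsection, constants depend only on $K,L,\eta,\kappa$.

**Step 1: Accounting for each stage.** Let

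$$V(T)=\min\{J(m):m\in\mathcal A_n,\ m\ge T\}$$

be the best value still reachable. It starts at $J^\circ$ and ends at $J(T(n))$.

**Lemma 2.** *Each pull increases $V$ by at most $L$. On $\Omega_n$ the following hold at every stage.*

*(a) The error $\omega^\circ=\max_u|\widetilde J(u)-J(T+u)|$ satisfies*

$$\omega^\circ\le L\Big(\frac Nh\max_k\xi_k(h)+\sqrt{2KN\log n}\Big)\le\omega.$$

*(b) A safe pull leaves $V$ unchanged, and $V(T)\le J^\circ+LKh$. Committing increases $V$ by at most $2\omega^\circ$.*

*(c) If the stage is unsafe, there are $m,m'\in\mathcal A_n$ with $d(m,m')\ge N/K$ and $J(m),J(m')\le V(T)+4\omega$.*

*Proof.* Suppose arm $k$ is pulled and $m$ attains $V(T)$. If $m_k>T_k$, then $m$ remains reachable. Otherwise, move one unit to coordinate $k$ from a coordinate $j$ with $m_j>T_j$. By (1), this costs at most $L$.

Part (a) follows from the Lipschitz property, (2), and $\|\widehat F_{k,h}-F_k\|=\xi_k(h)/h$.

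Let $T+u^\circ$ attain $V(T)$. By (a), $u^\circ\in\mathcal C$. A safe pull therefore keeps $T+u^\circ$ reachable. The other pulls before the current stage number $Kh$, which gives the bound on $V(T)$. If $u$ minimizes $\widetilde J$, then

$$J(T+u)\le\widetilde J(u^\circ)+\omega^\circ\le V(T)+2\omega^\circ.$$

This proves (b).

For (c), take $u\in\mathcal C$ and a coordinate with $u_k\ge N/K$. Since the stage is unsafe, some $u'\in\mathcal C$ has $u'_k=0$. Then $d(u,u')\ge N/K$. Both $J(T+u)$ and $J(T+u')$ are at most $\min\widetilde J+3\omega\le V(T)+4\omega$. ∎

**Step 2: Bounding the exploration.** Let $\bar h$ be the final value of $h$, and put

$$h_n=n^{\frac{2\kappa-1}{3\kappa}}+(n^{2\kappa-2}\log n)^{\frac1{3\kappa-2}}.$$

**Lemma 3.** *On $\Omega_n$, we have $\bar h\le Ch_n(1+W/\sqrt n)$.*

*Proof.* Consider the last exploration stage, which starts with $h=\bar h-1$. If there is none, or if $h<\log^2n$, the claim follows from $h_n\ge n^{1/3}$. Otherwise $h<N^{2/3}$, so both $h$ and $\sqrt N$ are at most $N/\sqrt h$.

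One of the points in Lemma 2(c) is at distance at least $N/(2K)$ from $nw^*$. Put $x=N/n$. Then (3) and Lemma 2 give

$$x^\kappa\le\frac{C(W+h+\omega)}n\le C\Big(\frac Wn+x\sqrt{\frac{\log n}h}\Big).$$

If the first term in the bracket is the larger, then

$$h\le(nx)^{2/3}\le Cn^{\frac{2\kappa-1}{3\kappa}}(W/\sqrt n)^{\frac2{3\kappa}}.$$

Otherwise $x^{\kappa-1}\le C\sqrt{\log n/h}$. Since $x\ge h^{3/2}/n$, this gives $h^{3\kappa-2}\le Cn^{2\kappa-2}\log n$. Each case implies the claim. ∎

**Step 3: Bounding the regret.**

**Proof of Theorem 1.** If the policy commits, then $N\le\bar h^{3/2}$ and $\log n\le\bar h^{1/2}$ at that stage, so $N\log n\le\bar h^2$. Whether or not it commits, Lemma 2 therefore gives, on $\Omega_n$,

$$J(T(n))-J^\circ\le C\bar h+2L\sum_k\sqrt{\bar h}\,\xi_k(\bar h).$$

Take $t=h_n^{-1/2}$. Since $\xi_k(\bar h)\le t\bar h+U_k(t)$,

$$\sqrt{\bar h}\,\xi_k(\bar h)\le t\bar h^{3/2}+\bar h+U_k(t)^2.$$

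By Lemmas 1 and 3, each term on the right has expectation at most $Ch_n$ over $\Omega_n$. Adding the contribution of $\Omega_n^c$ gives $H_n\le Ch_n/n$, which is the stated bound. ∎

The same argument shows that our two benchmarks are close.

**Lemma 4.** *Under the hypotheses of Theorem 1,*

$$R_n^*-R_n^\circ\le C(\log n/n)^{\frac12+\frac1{4\kappa}}=o(n^{-\beta(\kappa)}).$$

*Proof.* Run Algorithm 1 with the true $F_k$ and with $\omega=L\sqrt{2KN\log n}$. Omit the initialization, and commit at the first unsafe stage. On $\Omega_n$, the proof of Lemma 2 shows that $V=J^\circ$ until that stage, and that committing costs at most $2\omega$. Part (c) and (3) give $(N/n)^\kappa\le C\sqrt{\log n/n}$ there. Substituting in $2\omega/n$ proves the inequality. Finally, $\frac12+\frac1{4\kappa}>\frac{\kappa+1}{3\kappa}\ge\beta(\kappa)$. ∎

### 4.2 Lipschitz risk measures: the lower bound

Here constants depend only on $\kappa$, and $n$ is large.

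**Step 1: Constructing the risk measure.** Describe a distribution on $\{0,1,2\}$ by $s=\mathbf P\{X=2\}$ and $a=\mathbf P\{X\ge1\}$. Put $z=a+2s-1/2$ and $\nu=1/40$. Let $\Theta=[0,1/8]\times[3/8,5/8]$.

**Lemma 5.** *There is a coherent risk measure, $6$-Lipschitz on the CDFs on $[0,2]$, whose value for $(s,a)\in\Theta$ is*

$$3/4+z+\nu\min\{s,|s^\kappa-z|\}.\tag{4}$$

*Proof.* Write $f(s,a)=\min\{s,|s^\kappa-z|\}$. On $\Theta$ we have $0\le f\le1/8$ and $0\le\kappa s^{\kappa-1}\le1$. So $f$ is $2$-Lipschitz for the $\ell_1$ norm. For $\theta=(s',a')\in\Theta$ and $x\in[0,1]$, define

$$g_\theta(x)=\min\Big\{2x+2\nu(s'-|x-s'|),\ \ x+\tfrac14+\nu f(\theta)-2\nu(s'+|x-a'|),\ \ 1\Big\}.$$

Each entry is concave, nondecreasing and $3$-Lipschitz. The first two are within $1/20$ of $2x$ and $x+1/4$, respectively, and the first vanishes at $0$. Hence $g_\theta(0)=0$ and $g_\theta(1)=1$. The first entry is the smallest on $[0,1/8]$, and the second is the smallest on $[3/8,5/8]$.

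A concave nondecreasing $g$ with $g(0)=0$ and $g(1)=1$ defines a coherent risk measure, equal to $\int_0^\infty g(\mathbf P\{X>x\})\,dx$ for $X\ge0$ (Föllmer and Schied, 2016, Chapter 4). Let $\rho$ be the supremum of these measures over the $g_\theta$. It is coherent and $6$-Lipschitz. For $(s,a)\in\Theta$ it equals

$$\sup_\theta\,[g_\theta(s)+g_\theta(a)]=\tfrac34+z+\nu\sup_\theta\big[f(\theta)-2|s-s'|-2|a-a'|\big].$$

The last supremum is $f(s,a)$, because $f$ is $2$-Lipschitz. ∎

**Step 2: Constructing the instances.** Write $\beta=\beta(\kappa)\in(1/3,2/3]$, and set

$$q=\frac1{32},\qquad\tau=n^{-\beta},\qquad r=n^{-(3\beta-1)/2},\qquad\varepsilon=\frac{\nu\tau}{4r}.$$

Both $r$ and $\varepsilon$ tend to zero polynomially, and $n\tau\varepsilon^2=\nu^2/16$.

- If $\kappa\le2$, then $r^\kappa=n^{-1/2}\ge\tau$. Put $z_0=-r^\kappa$.
- If $\kappa>2$, then $r^\kappa=\tau\gg n^{-1/2}$. Put $z_0=2r^\kappa$.

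In instance $\sigma\in\{+1,-1\}$, arm 1 has $(s,z)=(0,z_0)$ and arm 2 has $(s,z)=(q,z_0+\sigma\varepsilon q)$. Weight $t/q$ on arm 2 gives the risk $3/4+z_0+\Psi_{z_0}(t)$, where

$$\Psi_y(t)=\sigma\varepsilon t+\nu\min\{t,|t^\kappa-y-\sigma\varepsilon t|\},\qquad0\le t\le q.$$

Removing $\sigma\varepsilon t$ from inside the absolute value changes $\Psi_y(t)$ by at most $\varepsilon t/4$.

**\*Lemma 6.** *Both instances satisfy Assumption 1 with $\eta=\nu2^{-\kappa-2}q^\kappa$. If $\kappa\le2$, then $w^*=e_1$.*

**Step 3: Reducing to a test.**

**Proof of Theorem 2.** Let $Z$ be the $z$-coordinate of $D(ne_1)/n$. For $m\in\mathcal A_n$, put $t=qm_2/n$. On $\Omega_n$, (2) shows that every $D(m)/n$ has $(s,a)\in\Theta$. It also shows that its $(s,z)$-coordinates are $(t,Z+\sigma\varepsilon t)$ up to $O(\sqrt{t\log n/n})$. Moreover,

$$C\sqrt{t\log n/n}\le\frac{\varepsilon t}4+\frac{C^2\log n}{n\varepsilon}=\frac{\varepsilon t}4+o(\tau).$$

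Formula (4) is Lipschitz in $(s,z)$. Therefore, on $\Omega_n$ and uniformly in $m$,

$$\Big|\frac{J(m)-J(ne_1)}n-\sigma\varepsilon t-\nu\min\{t,|t^\kappa-Z|\}\Big|\le\frac{\varepsilon t}2+o(\tau).\tag{5}$$

Consider the events

$$A=\{qT_2(n)/n\le\tau\},\qquad B=\{r^\kappa\le Z\le3r^\kappa\}.$$

The variable $n(Z+1/2)$ is binomial with parameters $n$ and $1/2+z_0$. Hence $\mathbf P(B)\ge c$, by the central limit theorem if $\kappa\le2$ and by Chebyshev's inequality otherwise.

*The case $\sigma=+1$.* On $\Omega_n\cap B\cap A^c$, the policy ends with $t>\tau$. If $t\le r/2$, then $\min\{t,|t^\kappa-Z|\}\ge\tau/2$. If $t>r/2$, then $\varepsilon t/2\ge\nu\tau/16$. In both cases (5) gives

$$\frac{J(T(n))-J^\circ}n\ge\frac{\nu\tau}{16}-o(\tau).\tag{6}$$

*The case $\sigma=-1$.* On $\Omega_n\cap B\cap A$, (5) gives $(J(T(n))-J(ne_1))/n\ge-o(\tau)$. Choose $m$ with $t$ within $q/n$ of $Z^{1/\kappa}\in[r,3r]$. Then $|t^\kappa-Z|\le q/n=o(\tau)$, so

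$$\frac{J(m)-J(ne_1)}n\le-\frac{\varepsilon r}2+o(\tau)=-\frac{\nu\tau}8+o(\tau).$$

Thus (6) holds here too.

Let $j=\lfloor n\tau/q\rfloor$. The event $A$ says that the policy never requests sample $j+1$ of arm 2. It is therefore determined by the seed, the first $n$ costs of arm 1, and the first $j$ costs of arm 2. The event $B$ depends only on arm 1, whose law is the same in both instances.

The probabilities of arm 2 are bounded away from zero and differ by $O(\varepsilon)$ between the instances. Conditional on $B$, the two laws of these data thus have Kullback–Leibler divergence at most $Cj\varepsilon^2\le C$. The Bretagnolle–Huber inequality states that $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It gives

$$\mathbf P_+(B\cap A^c)+\mathbf P_-(B\cap A)\ge c.$$

We always have $J(T(n))\ge J^\circ$, and $\mathbf P_\pm(\Omega_n^c)\to0$. So (6) yields $H_n(\varphi)\ge c\tau$ in one of the instances. By Lemmas 4 and 6, replacing $R_n^\circ$ with $R_n^*$ loses only $o(\tau)$. ∎

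### 4.3 Conditional value-at-risk and shortfall risk

From now on, constants may depend on $\rho$ and the instance.

**Step 1: A criterion for logarithmic regret.**

**Condition 1.** There are $c,C>0$ such that for all large $n$, on $\Omega_n$, some possibly random $m^\sharp\in\mathcal A_n$ satisfies

$$J(m)\ge J^\circ+c\,d(m,m^\sharp)-C\log n\qquad\text{for all }m\in\mathcal A_n.$$

**Lemma 7.** *If $\rho$ is $L$-Lipschitz and Condition 1 holds, then $H_n(\varphi^{\mathrm{RS}})=O(\log n/n)$.*

*Proof.* Work on $\Omega_n$. At an unsafe stage, Lemma 2 and Condition 1 give

$$\frac{cN}{2K}\le C\log n+LKh+4\omega.\tag{7}$$

Choose $C_0$ with $4L\sqrt{2/C_0}\le c/(4K)$, and let $h_0=\lceil C_0\log n\rceil$. For large $n$ we have $h_0<\log^2n$, so the policy cannot commit while $h\le h_0$.

If no unsafe stage starts with $h=h_0$, then $V$ increases by at most $LKh_0$ in total. If one does, (7) gives $N\le C\log n+C\sqrt{N\log n}$ there, so $N\le C\log n$. The total increase is then at most $LKh_0+LN=O(\log n)$. ∎

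**Step 2: Verifying the criterion.**

**\*Lemma 8.** *CVaR and shortfall risk are Lipschitz. For each there is $\zeta>0$ such that, whenever $\rho(Q)\ge\rho(G)$ and $\lambda\in[0,1]$,*

$$\rho((1-\lambda)G+\lambda Q)\ge\rho(G)+\zeta\lambda(\rho(Q)-\rho(G)).$$

Let $\Delta=\min_{k\ge2}\rho_k-\rho_1>0$. By Lemma 8 and induction, every mixture of $F_2,\dots,F_K$ has risk at least $\rho_1+\Delta$. Hence Assumption 1 holds with $\kappa=1$, $w^*=e_1$ and $\eta=\zeta\Delta$.

**Proof of Theorem 3.** Let $G=D(ne_1)/n$. On $\Omega_n$ we have $\|G-F_1\|=o(1)$. For $m\ne ne_1$, put $u=n-m_1=d(m,ne_1)$ and $Q=\sum_{k\ge2}m_kF_k/u$. By (2),

$$\|D(m)-(n-u)G-uQ\|\le2\sqrt{Ku\log n}+o(1)u.$$

Lemma 8 now gives, for large $n$,

$$J(m)-J(ne_1)\ge(\zeta\Delta-o(1))u-2L\sqrt{Ku\log n}\ge\zeta\Delta u/2-C\log n.$$

So Condition 1 holds with $m^\sharp=ne_1$, and Lemma 7 applies. CVaR is concave in the CDF, so $\mathbf E\rho(G)\le\rho_1$ and $R_n^\circ\le0$. This proves the last claim. ∎

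### 4.4 Mean-deviation risk

**Step 1: A local expansion.** Put $\Lambda(G)=\int\phi\,dG+\chi|\mu_G-\mu_1|$, so that $\Lambda(F_1)=0$.

**\*Lemma 9.** *The function $\Sigma$ is $2pM^p$-Lipschitz. As $G,G'\to F_1$ in the supremum norm, the MD risk satisfies*

$$\rho(G')-\rho(G)=\Lambda(G')-\Lambda(G)+o(\|G'-G\|).$$

We first justify the modification for $p>1$. Since $\|X-\mathbf EX\|_p\le2\|X-y\|_p$ for every real $y$, all mixtures of arms have $\Sigma^{1/p}\ge\sigma_0/2$. By (2) and Lemma 9, the modification changes no value $J(m)$ on $\Omega_n$ for large $n$. It therefore changes all regrets by $O(n^{-2})$. It also leaves $\Phi$ and the expansion intact. So we may take $\rho$ to be Lipschitz.

Apply Lemma 9 to mixtures approaching $F_1$. Assumption 1 then gives $\Gamma(0,v)\ge\eta|v|$. Consequently,

$$\Gamma(z,v)\ge\eta|v|-\chi|z|,\qquad\Gamma^*(z)\le\chi|z|.\tag{8}$$

Minimizers of $\Gamma(z,\cdot)$ thus exist and have norm at most $2\chi|z|/\eta$.

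For $m\in\mathcal A_n$, write $\bar m=(m_2,\dots,m_K)$ and

$$z(m)=\sum_k\sum_{s\le m_k}(X_{k,s}-\mu_k).$$

Then $|z(m)|\le MW$, and the mean of $D(m)/n$ is $\mu_1+(z(m)+\sum_k\delta_km_k)/n$.

Call $m$ *near* if $|\bar m|\le n^{2/3}$. On $\Omega_n$, the CDFs $D(m)/n$ with $m$ near tend uniformly to $F_1$. Since $\phi$ is Lipschitz, Lemma 9 and (2) give, on $\Omega_n$ and uniformly over near $m,m'$,

$$\big|J(m)-J(m')-\Gamma(z(m'),\bar m)+\Gamma(z(m'),\bar m')\big|\le o(1)|\bar m-\bar m'|+C\sqrt{|\bar m-\bar m'|\log n}.\tag{9}$$

Let $S_n=z(ne_1)$ and $Y_n=\sum_{s\le n}\phi(X_{1,s})$. Lemmas 1 and 9 give

$$J(ne_1)=n\rho_1+Y_n+\chi|S_n|+o_P(\sqrt n).$$

Combining this with (9), every random $m$ with $|\bar m|=O_P(\sqrt n)$ satisfies

$$J(m)=n\rho_1+Y_n+\Gamma(S_n,\bar m)+o_P(\sqrt n).\tag{10}$$

**Step 2: The leading constant.**

**Proof of Theorem 4(a).** By (3), $|\bar m^\circ|=O_P(\sqrt n)$. Apply (10) to $m^\circ$ and to a rounded minimizer of $\Gamma(S_n,\cdot)$. The latter is feasible with probability tending to one. We obtain

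$$J^\circ=n\rho_1+Y_n+\Gamma^*(S_n)+o_P(\sqrt n).\tag{11}$$

By (1), $|J^\circ-n\rho_1|\le LW$. So the remainder in (11), divided by $\sqrt n$, is bounded in $L^2$ and tends to zero in mean.

Now $\mathbf EY_n=0$ and $\Gamma^*(z)=\Gamma^*(1)z_++\Gamma^*(-1)z_-$. The central limit theorem and uniform integrability give $\mathbf E(S_n)_\pm/\sqrt n\to\sigma_1/\sqrt{2\pi}$. Hence $\sqrt nR_n^\circ$ has the stated limit. By Theorem 1, $R_n^*$ and $R_n(\varphi^{\mathrm{RS}})$ are within $O(n^{-2/3})$ of $R_n^\circ$.

The same computation for $J(ne_1)$ gives the limit $2\chi\sigma_1/\sqrt{2\pi}$. By (1), making $o(\sqrt n)$ other pulls in expectation does not change it. ∎

**Step 3: Logarithmic regret.**

**Proof of Theorem 4(b).** Consider a convex piecewise linear function with a unique minimizer on an orthant. Its directional derivatives at the minimizer, over feasible unit directions, have a positive minimum. Convexity and homogeneity therefore give $c>0$ such that

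$$\Gamma(z,v)\ge\Gamma^*(z)+c|v-v^*(z)|\qquad\text{for all }z\in\mathbb R,\ v\ge0,\tag{12}$$

where $v^*(z)$ is the minimizer. The case $z=0$ follows from (8). If $\chi=0$, then (8) also shows that $0$ is the unique minimizer for every $z$.

Work on $\Omega_n$, and put $z=z(m^\circ)$ and $v^*=v^*(z)$. By (3) and (8), both $|\bar m^\circ|$ and $|v^*|$ are $O(\sqrt{n\log n})$. For large $n$, the right side of (9) with $m'=m^\circ$ is at most

$$\tfrac c2|\bar m-\bar m^\circ|+C\log n.$$

First take $\bar m=\lfloor v^*\rfloor$, rounded coordinatewise. Then (9) and (12) give

$$0\le J(m)-J^\circ\le-\tfrac c2|\bar m^\circ-v^*|+C\log n.$$

So $|\bar m^\circ-v^*|\le C\log n$. Applying (9) and (12) again, every near $m$ satisfies

$$J(m)-J^\circ\ge\tfrac c2|\bar m-\bar m^\circ|-C\log n\ge\tfrac c2\,d(m,m^\circ)-C\log n.$$

For all other $m$, (3) gives $J(m)-J^\circ\ge\eta|\bar m|/2\ge\eta\,d(m,m^\circ)/4$ when $n$ is large. Thus Condition 1 holds with $m^\sharp=m^\circ$, and Lemma 7 applies. ∎

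**Step 4: The need for the horizon.**

**Proof of Theorem 4(c).** By (8), $c_k+\chi|\delta_k|\ge\eta$, so the hypothesis forces $\chi|\delta_k|>0$. Let $\sigma=-\operatorname{sgn}\delta_k$. The derivative of $\Gamma(\sigma,\cdot)$ at $0$ in coordinate $k$ is $c_k-\chi|\delta_k|<0$. Hence $g=\chi-\Gamma^*(\sigma)>0$.

Suppose a horizon-free policy has $R_n(\psi)-R_n^*=o(n^{-1/2})$. By Lemma 4 and Markov's inequality, $J(T(n))-J^\circ=o_P(\sqrt n)$. Put $v_n=(T_2(n),\dots,T_K(n))$. Then (3) gives $|v_n|=O_P(\sqrt n)$, and (10) and (11) give

$$\Gamma(S_n,v_n)=\Gamma^*(S_n)+o_P(\sqrt n).$$

Choose $C_1>0$ with $\Gamma(z,v)\ge\chi|z|-C_1|v|$ for all $z,v$. Together with (8), this yields

$$C_1|v_n|\ge g\,(\sigma S_n)_+-o_P(\sqrt n),\qquad\eta|v_{2n}|\le2\chi|S_{2n}|+o_P(\sqrt n).$$

Fix $y>0$ with $2\chi y/\eta<g/C_1$. By the bivariate central limit theorem, the event $\{\sigma S_n\ge\sqrt n,\ |S_{2n}|\le y\sqrt n\}$ has positive limiting probability. So $|v_{2n}|<|v_n|$ with positive probability for large $n$. This is impossible, since the counts of a horizon-free policy cannot decrease. ∎

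## 5 Concluding remarks

Under growth of order below two, the square-root rate can be beaten for every Lipschitz risk measure. The player postpones uncertain decisions and uses the last pulls to respond to the realized costs. Under linear growth, the optimal rate is $n^{-2/3}$.

Theorem 2 is a minimax statement: its instances depend on $n$, and particular instances can be easier. For $\kappa\ge2$, we do not know whether the logarithm in Theorem 1 is necessary. We have not optimized the dependence on $K$. Finally, a stage of Algorithm 1 may evaluate $\rho$ up to $(n+1)^{K-1}$ times, so an efficient version for many arms remains to be found.

## Appendix

**Proof of Lemma 1.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbf P\{\xi_k(s)>y\sqrt s\}\le2e^{-2y^2}$ for every CDF. A union bound over at most $Kn^2$ windows proves the first claim. Integrating the tail gives $\mathbf E\xi_k(s)^2\le s$ and $\mathbf E\xi_k(s)^6\le3s^3/2$.

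The process $\xi_k$ is a supremum of absolute values of countably many martingales, so it is a submartingale. Doob's $L^2$ inequality gives the bound on $W$.

If $U_k(t)>y>0$, then $\max_{s\le jy/t}\xi_k(s)>jy$ for some integer $j\ge1$. Doob's maximal inequality gives

$$\mathbf P\{U_k(t)>y\}\le\sum_{j\ge1}\frac{3(jy/t)^3}{2(jy)^6}\le\frac2{(ty)^3}.$$

Hence $\mathbf EU_k(t)^2\le t^{-2}+\int_{1/t}^\infty4t^{-3}y^{-2}\,dy=5t^{-2}$. ∎

**Proof of Lemma 6.** Write $\Psi=\Psi_{z_0}$. It suffices to find $t^*\in[0,q]$ with

$$\Psi(t)-\Psi(t^*)\ge\nu2^{-\kappa-2}|t-t^*|^\kappa.$$

Note that $\varepsilon\le\nu r^{\kappa-1}/4$, with equality when $\kappa>2$.

*The case $\kappa\le2$.* Since $r^{\kappa-1}t\le\min\{t,t^\kappa+r^\kappa\}$,

$$\Psi(t)\ge\nu\min\{t,t^\kappa+r^\kappa\}-2\varepsilon t\ge\nu t^\kappa/2.$$

Take $t^*=0$.

*The case $\kappa>2$, $\sigma=+1$.* We have $\Psi(t)\ge\varepsilon t/2+\nu\min\{t,|t^\kappa-2r^\kappa|\}$. For $t\le2r$, the first term is at least $\nu2^{-\kappa-2}t^\kappa$. For $t\ge2r$, the second is at least $\nu t^\kappa/2$. Again take $t^*=0$.

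*The case $\kappa>2$, $\sigma=-1$.* Let $t^*\in(r,2r)$ solve $t^\kappa+\varepsilon t=2r^\kappa$. Then $\Psi(t^*)=-\varepsilon t^*$. For $t\le t^*$,

$$\Psi(t)-\Psi(t^*)\ge\varepsilon(t^*-t)\ge\nu2^{-\kappa-1}(t^*-t)^\kappa.$$

For $t>t^*$, both entries of the minimum in $\Psi$ are at least $t^{\kappa-1}(t-t^*)$. Hence

$$\Psi(t)-\Psi(t^*)\ge(\nu t^{\kappa-1}-\varepsilon)(t-t^*)\ge\tfrac{3\nu}4(t-t^*)^\kappa.\qquad∎$$

**Proof of Lemma 8.** For absolutely continuous $f$, integration by parts gives

$$\Big|\int f\,d(G'-G)\Big|\le\|G'-G\|\int_0^M|f'(x)|\,dx.\tag{13}$$

CVaR is thus a minimum of affine functions of $G$, each $M/(1-\alpha)$-Lipschitz. It is Lipschitz and concave, so $\zeta=1$ works.

For shortfall risk, $y\mapsto\int l(x-y)\,dG(x)$ decreases at a rate between $m_l$ and $C_l$. With (13), this gives $L=C_lM/m_l$.

Set $\zeta=m_l/C_l$, $g=\rho(Q)-\rho(G)$ and $y=\rho(G)+\zeta\lambda g$. The integral of $l(x-y)$ under $(1-\lambda)G+\lambda Q$ is at least

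$$-(1-\lambda)C_l\zeta\lambda g+\lambda m_l(1-\zeta\lambda)g=m_l\lambda^2(1-\zeta)g\ge0.$$

So the risk of the mixture is at least $y$. ∎

**Proof of Lemma 9.** Let $\psi_G(y)=p\int|x-y|^{p-1}\operatorname{sgn}(y-x)\,dG(x)$. Then

$$\Sigma(G')-\Sigma(G)=\int|x-\mu_{G'}|^p\,d(G'-G)(x)+\int_{\mu_G}^{\mu_{G'}}\psi_G(y)\,dy.$$

By (13), each term is at most $pM^p\|G'-G\|$ in absolute value.

Now let $G,G'\to F_1$. The derivative of $|x-\mu_{G'}|^p-|x-\mu_1|^p$ tends to zero in $L^1[0,M]$. By (13), the first term is

$$\int|x-\mu_1|^p\,d(G'-G)(x)+o(\|G'-G\|).$$

The integrand defining $\psi_G$ is bounded and monotone in $x$, so $\sup_{y\in[0,M]}|\psi_G(y)-\psi_{F_1}(y)|\le C\|G-F_1\|$. The right and left limits of $\psi_{F_1}$ at $\mu_1$ are $b+a_0$ and $b-a_0$. Here $a_0=\mathbf P\{X_1=\mu_1\}$ if $p=1$, and $a_0=0$ otherwise. So the second term is

$$b(\mu_{G'}-\mu_G)+a_0\big(|\mu_{G'}-\mu_1|-|\mu_G-\mu_1|\big)+o(\|G'-G\|).$$

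Finally, $x\mapsto x^{1/p}$ is continuously differentiable near $\Sigma(F_1)>0$. The mean value theorem gives the expansion. ∎
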